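# THE NON-SQUARE GENERALIZED LINEAR COMPLEMENTARITY PROBLEM WITH A DIMENSION-FREE ERROR BOUND IS NP-HARD UNDER RANDOMIZED REDUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-sided error bound for the projection residual is the usual route to linear convergence for the generalized linear complementarity problem (GLCP). We prove that non-square GLCPs over the nonnegative orthant remain NP-hard under randomized reductions when the residual is globally bi-Lipschitz with an absolute constant, for every choice of the constant terms. The hard matrices have entries $0,\pm1$ and boundedly many nonzeros in each row and column. Unless NP = RP, no polynomial-time method can even reduce the initial error by a certain constant factor on all solvable problems of this kind. Moreover, every language in UP reduces deterministically to such problems, with matrices that depend only on the input length. Square problems over the orthant with the same bound are solvable in polynomial time.

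**AMS Subject Classification:** 90C33, 90C60, 68Q17

**Key Words:** GLCP, error bound, non-square matrices, linear convergence, NP-hardness

## 1. Introduction

Given $M,N\in\mathbb R^{m\times n}$ and $p,q\in\mathbb R^m$, put $F(x)=Mx+p$ and $G(x)=Nx+q$. For a polyhedral cone $\mathcal K$ with dual cone $\mathcal K^\circ$, the GLCP asks for $x^*\in\mathbb R^n$ with

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0 \tag{1.1}$$

(see [2]). Its solutions are the zeros of the projection residual

$$R(x)=F(x)-P_{\mathcal K}[F(x)-G(x)].$$

A global error bound compares $\|R(x)\|$ with the distance to a solution. Such bounds have been studied extensively, largely because they yield convergence rates (see [11, 19, 22, 27, 28, 31]). Sun, Zhou and Ren [29] follow this route for (1.1). They derive a two-sided bound from a strong monotonicity inequality and use it in a Q-linear convergence analysis of a projection-type method. They also stress that $M$ and $N$ may be non-square.

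This raises the question whether the error bound itself, without monotonicity, is enough for some method to converge quickly. Over the orthant, a bound that is uniform in $p,q$ does make square problems tractable (Theorem 2.2). We show that this fails for non-square problems, unless NP = RP.

Our main result, Theorem 4.5, converts any Boolean verification problem with unique witnesses into a sparse GLCP over the orthant such that

$$c_*^{-1}\|x-x'\|\le\|R(x)-R(x')\|\le c_*\|x-x'\|\qquad\text{for all }x,x',p,q,$$

where $c_*$ is an absolute constant. The matrices depend only on the verifier, and the input enters only through $p,q$. Two consequences follow.

- Unless NP = RP, no polynomial-time method reduces the initial error by the factor $c_*^3$ on all solvable problems of this class. This holds even when $m\le n+n^\varepsilon$, for any fixed $\varepsilon>0$ (Theorem 5.1).
- Solvability can be decided in polynomial time for all polynomial-time computable families of such matrices if and only if P = UP (Theorem 5.2).

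Without a conditioning hypothesis, linear complementarity problems and absolute value equations are NP-hard [12, 21]. Those reductions do not provide a dimension-free error bound. The known results under regularity hypotheses point toward tractability:

- Monotone problems are tractable in any shape (see [15]).
- Square $P_*(\kappa)$ problems are solvable in time polynomial in $\kappa$ and the input size [3, 17], with recent improvements in [13, 20].
- NP-hardness of the square P-matrix problem would imply NP = coNP [23].

We know of no earlier hardness result for complementarity problems with a dimension-free error bound.

The difficulty is that the bound must hold for every difference $x-x'$, including differences concentrated on very few coordinates. An ordinary probabilistically checkable proof (PCP) gives no control over these. A related obstacle for sparse vectors in real subspaces is discussed in [10].

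We therefore use a proof system in which every single position can be checked. It combines relaxed local correction [9, 16] with canonical proofs (see [25]). Its ingredients are those of the PCP theorem: low-degree testing [5, 14], sum-checking [18], the long code [8] and composition [6, 9]. We construct it in Section 3 because we know no reference for the exact statement needed. Section 4 turns this property into a Euclidean error bound. There we use local marginal variables, as in [26], and the expander replacement of [24].

The following notation is used. The norm $\|\cdot\|$ is Euclidean, scalar operations act on vectors componentwise, and logarithms have base 2. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise. Circuits consist of NAND gates, and their size counts the inputs. UP is the class of languages having a polynomial-time verifier with at most one witness for each input.

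## 2. Preliminary

From now on $\mathcal K=\mathbb R^m_+$, so that $R(x)=\min\{F(x),G(x)\}$. We study the following condition on the pair $(M,N)$, with a constant $c\ge1$.

**Assumption 2.1.** For all $p,q\in\mathbb R^m$ and $x,x'\in\mathbb R^n$,

$$c^{-1}\|x-x'\|\le\|R(x)-R(x')\|\le c\|x-x'\|. \tag{2.1}$$

Under this assumption the GLCP has at most one solution $x^*$. When $x^*$ exists,

$$c^{-1}\|R(x)\|\le\|x-x^*\|\le c\|R(x)\|\qquad\text{for all }x,$$

which is an error bound of the form in [29, Lemma 4.6].

For real $u,w$, let $\theta(u,w)$ be the distance from 0 to the interval with endpoints $u,w$. Thus $\theta(u,w)=\min\{|u|,|w|\}$ if $uw>0$, and $\theta(u,w)=0$ otherwise. This function is 1-Lipschitz for the maximum norm.

**Lemma 2.1.** *Assumption 2.1 holds if and only if, for all $x$,*

$$\|\theta(Mx,Nx)\|\ge c^{-1}\|x\|,\qquad \|\max\{|Mx|,|Nx|\}\|\le c\|x\|. \tag{2.2}$$

*Proof.* As the scalars $\alpha,\beta$ vary, $\min\{\alpha+u,\beta+w\}-\min\{\alpha,\beta\}$ ranges over exactly the interval with endpoints $u,w$. Apply this to each row, choosing the shifts independently. □

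In particular, all $n$ singular values of $M$ and of $N$ lie in $[c^{-1},c]$. The next statement is a direct consequence of known algorithms and is included for comparison.

**Theorem 2.2.** *Let the data be rational and let Assumption 2.1 hold with a given $c$. If $m=n$, or if $c^4\le2$, the GLCP can be solved, or shown to be unsolvable, in time polynomial in $c$ and the input size.*

*Proof.* Let $\sigma_+$ and $\sigma_-$ be the sums of the positive and negative parts of the products $(Mx)_i(Nx)_i$. By (2.2),

$$\sigma_+\ge c^{-2}\|x\|^2,\qquad \sigma_++\sigma_-\le c^2\|x\|^2.$$

Hence $\sigma_-\le(c^4-1)\sigma_+$.

If $m=n$, the substitution $u=F(x)$ gives a standard LCP whose matrix $NM^{-1}$ belongs to $P_*(c^4/4)$, and [17] applies. If $c^4\le2$, then $F^\top G$ is convex. It then suffices to minimize this quadratic subject to $F,G\ge0$. □

We shall use the following known results. All random choices in the statement are uniform and independent.

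**Lemma 2.3.** *There are absolute constants $c_0\ge1$ and $\delta_0>0$ for which the following hold.*

*(i) (Low-degree test [5, 14].) Let $\mathbb F$ be a prime field with $|\mathbb F|\ge c_0d^3$, and let $f:\mathbb F^r\to\mathbb F$. For $z,z'\in\mathbb F^r$, let $g_{z,z'}$ be a univariate polynomial of degree at most $d$. If*

$$\Pr_{z,z',\lambda}[g_{z,z'}(\lambda)\ne f(z+\lambda z')]\le\delta\le\delta_0,$$

*then $f$ differs from a polynomial of total degree at most $d$ on at most a $2\delta$ fraction of points.*

*(ii) (Linearity test [7].) If $f:\mathbb F_2^r\to\mathbb F_2$ and $\Pr[f(z)+f(z')\ne f(z+z')]=\delta$, then $f$ differs from a linear functional on at most a $\delta$ fraction of points.*

*(iii) (Codes; see [4].) There is a polynomial-time map $\mathrm{Enc}$ on binary strings such that $\mathrm{Enc}(b)$ begins with $b$. Distinct strings of equal length have encodings of equal length, and these differ in at least a quarter of their bits.*

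*(iv) (Expanders; see [4].) For each $j\ge1$, one can construct in time polynomial in $j$ a graph on $j$ vertices with degrees at most $c_0$ such that every $z\in\mathbb R^j$, with mean $\bar z$, satisfies*

$$\sum_v(z_v-\bar z)^2\le c_0\sum_{\text{edges }vv'}(z_v-z_{v'})^2.$$

*(v) (Valiant and Vazirani [30].) If a bounded-error randomized polynomial-time algorithm decides satisfiability of all circuits with at most one satisfying input, then NP = RP.*

## 3. Existence of Rigid Encodings

In this section we construct the proof system. Let $V$ be a finite set of *positions*, each with a prescribed length. A *word* $y$ assigns to each position $i$ a binary string $y_i$ of that length. A *constraint* is a circuit that reads some positions, which form its *scope*.

**Definition 3.1.** Let $S$ be the set of strings accepted by a circuit $C$. A *$(k,\rho)$-rigid encoding* of $C$ consists of:

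- a set $V$ of positions;
- a designated position of length one for each input bit of $C$, with repetitions allowed;
- for each $i\in V$, a *test* $T_i$, which is a random constraint whose scope contains $i$ and has at most $k$ elements.

We require maps $E$, from $S$ to words, and $D$, from words to $S\cup\{*\}$, with the following properties.

(i) For $a\in S$, the word $E(a)$ displays $a$ in the designated positions and satisfies every constraint.

(ii) Call $i$ *correct in $y$* if $D(y)\in S$ and $y_i=E(D(y))_i$. Whenever $i$ is not correct in $y$, the test $T_i$ rejects $y$ with probability at least $\rho$.

The encoding is *binary* if all lengths are one. It is *constructed in time $t$* if the positions and all outcomes of all tests are listed within time $t$, with rational probabilities that are at least $1/t$. The maps $E$ and $D$ need not be computed.

**Lemma 3.1.** *A circuit of size $\nu$ has a binary $(8,1/20)$-rigid encoding that can be constructed in time $2^{2^{O(\nu)}}$.*

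*Proof.* The positions are all functions $\phi:S\to\mathbb F_2$, and $E(a)_\phi=\phi(a)$. The coordinate functions are designated. The test $T_\phi$ chooses uniform functions $\psi,\psi',\chi$ and checks, in $\mathbb F_2$, that

$$y_\psi+y_{\psi'}=y_{\psi+\psi'},\qquad y_\psi y_{\psi'}=y_{\psi\psi'+\chi}+y_\chi,$$

$$y_{\psi+1}=y_\psi+1,\qquad y_\phi=y_{\phi+\psi}+y_\psi .$$

Every $E(a)$ passes.

Put $\rho=1/20$. If the first three checks together reject $y$ with probability at least $\rho$, set $D(y)=*$. Otherwise, Lemma 2.3(ii) gives a linear functional $\Phi$ that differs from $y$ on less than a $\rho$ fraction of positions.

By the second check, the bilinear form $\Phi(\psi)\Phi(\psi')+\Phi(\psi\psi')$ is nonzero with probability less than $5\rho=1/4$. A nonzero bilinear form over $\mathbb F_2$ is nonzero with probability at least $1/4$, so $\Phi$ is multiplicative. The third check gives $\Phi(1)=1$. Therefore $\Phi$ is evaluation at some $a\in S$, and we set $D(y)=a$.

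If $y_\phi\ne\phi(a)$, the fourth check fails with probability at least $1-2\rho$. □

**Lemma 3.2.** *There are absolute constants $k,\rho>0$ such that a circuit of size $\nu$ has a $(k,\rho)$-rigid encoding constructible in time $\nu^{O(1)}$, in which all lengths and constraint sizes are $(\log\nu)^{O(1)}$.*

*Proof.* After increasing $\nu$ by a constant factor, assume that $\nu\ge16$ and that $\nu$ is at least twice the circuit size. Put

$$\rho=\min\{\delta_0,1/12\},\qquad r=\Big\lceil\frac{\log\nu}{\log\log\nu}\Big\rceil,\qquad h=\lceil\log^2\nu\rceil,\qquad d=(2r+4)h.$$

Let $\mathbb F$ be the smallest prime field with $|\mathbb F|\ge\max\{c_0d^3,(d+1)/\rho\}$. Then $|\mathbb F|=(\log\nu)^{O(1)}$ and $|\mathbb F|^r=\nu^{O(1)}$.

Put $H=\{0,\dots,h\}$, and let $\Lambda$ consist of the points of $H^r$ whose coordinate sum, as an integer, is at most $h$. We have $|\Lambda|\ge(h/r)^r\ge\nu$. By Newton interpolation, every function $\Lambda\to\mathbb F$ extends uniquely to a polynomial $X$ of total degree at most $h$.

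*Equations for the circuit.* Assign a separate point of $\Lambda$ to each input, each gate output, and one auxiliary variable per gate. Require $X^2-X=0$ at these points and $X=0$ at the other points of $\Lambda$. Require the circuit output to equal 1. For a gate with input values $u,v$, output value $w$ and auxiliary value $w'$, require

$$u+v+2w-2-w'=0.$$

For Boolean values, this says that $w$ is the NAND of $u,v$, and it determines $w'$. Thus the solutions $X$ correspond bijectively to $S$.

There are at most $|H|^{r+1}$ equations. After adding trivial ones, we can write them as

$$\sum_{\alpha\in H^r}U(\beta,\alpha)=0\qquad(\beta\in H^{r+1}), \tag{3.1}$$

where

$$U(\beta,\alpha)=g_2(\beta,\alpha)X(\alpha)^2+g_1(\beta,\alpha)X(\alpha)+g_0(\beta,\alpha).$$

Here $g_0,g_1,g_2$ interpolate the known coefficients on $H^{2r+1}$ and have degree at most $h$ in each variable.

*A single identity.* Define an operator on polynomials, acting only on the variables $\alpha$, by

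$$(\mathcal SZ)(\alpha_1,\dots,\alpha_r)=\sum_{\lambda\in H}Z(\lambda,\alpha_1,\dots,\alpha_{r-1}).$$

For $j\ge r$, the polynomial $\mathcal S^jU$ equals $|H|^{j-r}$ times the left side of (3.1). That side has degree at most $h$ in each coordinate of $\beta$, so it vanishes identically exactly when (3.1) holds.

Now consider the identity

$$Y(t,\beta,\alpha)=U(\beta,\alpha)+t\,(\mathcal SY)(t,\beta,\alpha). \tag{3.2}$$

It forces the coefficient of $t^j$ in $Y$ to be $\mathcal S^jU$ for every $j$. Since $|H|\ne0$ in $\mathbb F$, a polynomial $Y$ satisfying (3.2) exists if and only if (3.1) holds. In that case $Y=\sum_{j<r}t^j\mathcal S^jU$ is unique and has total degree at most $d$.

*Positions.* For each of $X$ and $Y$, use a point table and a line table. The point table has a field element for each point. The line table has a univariate polynomial for each parametrized line $\lambda\mapsto z+\lambda z'$, of degree at most $h$ for $X$ and at most $d$ for $Y$. Add one designated bit for each circuit input.

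The word $E(a)$ contains $a$ and the true values and restrictions of the corresponding $X,Y$. Entries have fixed binary representations, and a constraint rejects any malformed entry it reads. In the analysis we replace malformed entries by zero.

*Tests.* Every test contains the following common part.

- Run the test of Lemma 2.3(i) on both pairs of tables.
- Check (3.2) at a uniform point $(t,\beta,\alpha)$. Use the point entries for $X(\alpha)$ and $Y(t,\beta,\alpha)$, and the line entry for $\lambda\mapsto(t,\beta,\lambda,\alpha_1,\dots,\alpha_{r-1})$.
- Compare that line entry with the point table at a uniform $\lambda$.

To *check a point* $z$, choose uniform $z'$ and uniform $\lambda\ne0$, and compare the line entry for $(z,z')$ with the point table at the parameters $0$ and $\lambda$. The remaining part of a test depends on its position.

- For a point position, check that point.
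- For a line position, compare its entry with the point table at a uniform parameter, and check the resulting point.
- For a designated bit, compare it with the point entry of its input, and check that point.

These tests accept every $E(a)$ and satisfy the stated size bounds.

*Decoding.* If the common part rejects $y$ with probability at least $\rho$, set $D(y)=*$. Otherwise, each point table differs on at most a $2\rho$ fraction of points from a polynomial of the permitted degree. Call these polynomials $X,Y$.

A wrong line entry agrees with the true restriction at no more than a $\rho$ fraction of parameters. The point used in the last comparison of the common part is uniform. Hence the line entry used for (3.2) is wrong with probability at most $3\rho/(1-\rho)\le4\rho$.

It follows that $X,Y$ satisfy (3.2) on at least a $1-9\rho>\rho$ fraction of points. The two sides have degree at most $d+1\le\rho|\mathbb F|$, so (3.2) holds identically by the Schwartz–Zippel bound. Thus $X,Y$ come from some $a\in S$. Set $D(y)=a$.

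Suppose that the entry at a point $z$ is wrong and its check passes. The line entry used is then wrong. Either it agrees with the true restriction at $\lambda$, or the entry at the uniform point $z+\lambda z'$ is wrong. So the check passes with probability at most $3\rho$.

Consequently, a wrong designated bit passes its test with probability at most $3\rho$, and a wrong line entry with probability at most $4\rho$. A malformed entry always fails its own test. This proves (ii) of Definition 3.1. □

**Lemma 3.3.** *Suppose that circuits of size $\nu$ have binary $(k',\rho')$-rigid encodings constructible in time $t(\nu)$, where $t$ is nondecreasing. Then they have binary $(k'',\rho'')$-rigid encodings constructible in time*

$$\big(\nu\,t((\log\nu)^{O(1)})\big)^{O(1)},$$

*where $k''$ and $\rho''>0$ depend only on $k',\rho'$.*

*Proof.* Start with the $(k,\rho)$-rigid encoding of Lemma 3.2, with maps $E,D$. For each of its constraints $\tau$, form a circuit $C_\tau$ accepting exactly the tuples $(\mathrm{Enc}(s_j))_j$, indexed by the scope of $\tau$, for which $(s_j)_j$ satisfies $\tau$. This circuit has size $(\log\nu)^{O(1)}$. Give it the assumed binary encoding, which we call the *inner encoding* of $\tau$.

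The new positions are of two kinds. There is an *outer bit* $(j,l)$ for each bit $l$ of the encoded symbol at $j$, and there are the positions of all the inner encodings. To encode $a$, write $\mathrm{Enc}(E(a)_j)$ in the outer bits and encode the corresponding inputs of all $C_\tau$ in the inner positions. For each old designated position $j$, designate $(j,1)$.

We use three procedures.

- $\mathrm{Bit}(\tau,j,l)$ compares the outer bit $(j,l)$ with the corresponding designated position in the inner encoding of $\tau$. It also runs the inner test of that position.
- $\mathrm{Link}(\tau)$ runs $\mathrm{Bit}(\tau,j,l)$, with a uniform $l$, for each $j$ in the scope of $\tau$.
- $\mathrm{Verify}(j)$ draws $\tau$ from $T_j$ and runs $\mathrm{Link}(\tau)$.

The test of an outer bit $(j,l)$ draws $\tau$ from $T_j$ and runs both $\mathrm{Link}(\tau)$ and $\mathrm{Bit}(\tau,j,l)$. The test of an inner position belonging to $\tau$ runs its own inner test, $\mathrm{Link}(\tau)$, and $\mathrm{Verify}(j)$ for each $j$ in the scope of $\tau$.

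Encoded words pass all tests. Each test makes boundedly many random choices and inner calls, which gives the bounds on time and scope.

Now fix any new word. Let $y_j$ be a symbol whose encoding is nearest to the outer bits of $j$, and decode the new word as $D(y)$. Call $\tau$ *faithful* if its inner word decodes to $(\mathrm{Enc}(y_j))_j$. A faithful constraint is satisfied by $y$.

The procedure $\mathrm{Bit}(\tau,j,l)$ rejects with probability at least $\rho'$, unless the inner word decodes to an input agreeing with the outer bit $(j,l)$. Every codeword other than $\mathrm{Enc}(y_j)$ differs from the outer bits of $j$ in at least a $1/8$ fraction of places. Hence $\mathrm{Link}(\tau)$ rejects with probability at least $\rho'/8$ if $\tau$ is not faithful.

It follows that $\mathrm{Verify}(j)$ rejects with probability at least $\rho''=\rho\rho'/8$ if $j$ is not correct in $y$. Every new test contains such a procedure, so this settles the case $D(y)=*$. Suppose that $D(y)=a\in S$.

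Consider a wrong outer bit $(j,l)$. We may assume that $j$ is correct in $y$. If the chosen $\tau$ is not faithful, Link rejects with probability at least $\rho'/8$. If it is faithful, Bit rejects with probability at least $\rho'$.

Finally, consider a wrong inner position of $\tau$. We may assume that $\tau$ is faithful and that its whole scope is correct in $y$, since otherwise Link or Verify suffices. The inner word then decodes to the input prescribed by $a$. So the inner test of the position rejects with probability at least $\rho'$. □

**Theorem 3.4.** *There are absolute constants $k,\rho>0$ such that every circuit has a binary $(k,\rho)$-rigid encoding constructible in polynomial time.*

*Proof.* Start with Lemma 3.1 and apply Lemma 3.3 three times. The resulting time is

$$\nu^{O(1)}\,2^{2^{(\log\log\log\nu)^{O(1)}}}=\nu^{O(1)}. \qquad\square$$

## 4. Algorithm and Error Bound

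Call a circuit $C(a,b)$ *unambiguous* if, for every $b$, there is at most one $a$ with $C(a,b)=1$. We assume that $b$ has at least one bit. Fix $k,\rho$ as in Theorem 3.4. The following algorithm builds a GLCP from $C$ and $b$.

**Algorithm 4.1.**

*Encoding Step.* Construct a binary rigid encoding of a circuit accepting

$$S=\{(a',\mathrm{Enc}(b')):C(a',b')=1\}.$$

Let $o_1,\dots,o_L$ be the designated positions of the second component.

*Sampling Step.* A random *block with pivot $i\in V$* is a tuple $B=(i,l,\tau,\tau')$. Here $l$ is uniform in $\{1,\dots,L\}$, and then $\tau$ and $\tau'$ are drawn independently from $T_i$ and $T_{o_l}$. Let $V_B$ be the union of their scopes. Thus $i,o_l\in V_B$ and $|V_B|\le2k$.

Let $\Pi_{ij}$ be the probability of obtaining $j$ by drawing a block with pivot $i$ and then a uniform element of $V_B$. With $\pi_0$ the uniform distribution on $V$, compute the probability vector $\pi$ satisfying

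$$\pi=\tfrac12\pi_0+\tfrac12\pi\Pi. \tag{4.1}$$

Let $\omega_B$ be the probability of $B$ when its pivot is drawn from $\pi$. Put $\omega=\min_B\omega_B$ and $n_B=\lceil\omega_B/\omega\rceil$.

*Row Step.* The variables of a block $B=(i,l,\tau,\tau')$ are named

$$x_B(s)\quad(s\in\{0,1\}^{V_B}),\qquad x_{jj'}(v,v')\quad(j,j'\in V_B;\ v,v'\in\{0,1\}).$$

Names of the second kind may occur in several blocks. The rows of $B$ are

$$\min\{x_B(s),x_B(s')\}=0\qquad(s\ne s'), \tag{4.2}$$

$$x_B(s)=0\qquad(s\text{ violates }\tau\text{ or }\tau'), \tag{4.3}$$

$$x_{jj'}(v,v')-\sum_{s:\ s_j=v,\ s_{j'}=v'}x_B(s)=0\qquad(\text{all }j,j',v,v'), \tag{4.4}$$

$$\sum_{s:\ s_{o_l}=v}x_B(s)-[\mathrm{Enc}(b)_l=v]=0\qquad(v=0,1). \tag{4.5}$$

*Linking Step.* Make $n_B$ replicas of each block, each with its own copies of all its variables and rows. For each variable name, place a graph from Lemma 2.3(iv) on the copies of that name. For each edge, add the equation that the difference of the two copies is zero.

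In a row (4.2), the two arguments are the components of $F$ and $G$. In every other row, both components equal the left side of the equation.

**Remark 4.1.** Equation (4.1) has the unique solution $\pi=\sum_{j\ge0}2^{-j-1}\pi_0\Pi^j$. It satisfies $\pi\ge\pi_0/2$ and $\pi\Pi\le2\pi$. Hence $1/\omega$ is polynomially bounded, and the algorithm runs in polynomial time. Also,

$$\omega_B\le\omega n_B\le2\omega_B. \tag{4.6}$$

**Remark 4.2.** The matrices $M,N$ do not depend on $b$, and $p=q\in\{0,-1\}^m$. The matrices have entries $0,\pm1$, with boundedly many nonzeros in each row and column. Therefore $\|M\|+\|N\|\le c_1$ for an absolute constant $c_1$.

Call $x$ *uniform* if all copies of each name have the same value. For such $x$, let $x^B$ be the vector of variables of $B$. For $s\in\{0,1\}^{V_B}$, let $\chi^s$ be the local vector with entries

$$x_B(s')=[s'=s],\qquad x_{jj'}(v,v')=[s_j=v,\ s_{j'}=v'].$$

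Put $W=2^{2k}$ and $\Gamma=1+W(2W+3)$. Expectations over blocks use the probabilities $\omega_B$.

In the next two lemmas, $x$ is an arbitrary real uniform vector. We write $e_B$ for the largest component of $\theta(Mx,Nx)$ among the rows of $B$. Thus only the homogeneous parts of the rows are involved.

**Lemma 4.1.** *For each block $B=(i,l,\tau,\tau')$, there are $t_B\ge0$ and $s^+,s^-\in\{0,1\}^{V_B}$ such that*

$$\|x^B-t_B(\chi^{s^+}-\chi^{s^-})\|_\infty\le\Gamma e_B. \tag{4.7}$$

*If $t_B>0$, then $s^+\ne s^-$, both satisfy $\tau$ and $\tau'$, and they agree at $o_l$.*

*Proof.* Write $e=e_B$. Let $t^+$ be the largest positive part of the numbers $x_B(s)$, and let $t^-$ be the largest negative part. By the rows (4.2), all these numbers, apart from a largest positive one and a most negative one, have modulus at most $e$. The two rows (4.5) give $|\sum_sx_B(s)|\le2e$. Hence

$$|t^+-t^-|\le(W+2)e.$$

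If $\min\{t^+,t^-\}\le(W+1)e$, take $t_B=0$. Then $|x_B(s)|\le(2W+3)e$ for all $s$.

Otherwise, take $t_B=t^+$, and let $s^+,s^-$ attain the values $t^+,-t^-$. Both values exceed $e$ in modulus, so neither assignment occurs in (4.3). If $s^+$ and $s^-$ differed at $o_l$, the homogeneous row (4.5) containing $s^+$ would have value at least $t^+-We>e$. This is impossible.

In both cases, the error in each $x_B(s)$ is at most $(2W+3)e$. By (4.4), the error in each remaining variable is at most $e+W(2W+3)e=\Gamma e$. □

For $i\in V$, put $t_i=|x_{ii}(1,1)|$. The next lemma is the central estimate. It controls each $t_i$ separately, however concentrated $x$ may be.

**Lemma 4.2.** *If $C$ is unambiguous, then for every $i\in V$,*

$$\mathbb E\big(e_B^2\mid B\text{ has pivot }i\big)\ge\frac{\rho}{64\Gamma^2}\,t_i^2. \tag{4.8}$$

*Proof.* We may assume that $t_i>0$. Call a block with pivot $i$ *quiet* if $\Gamma e_B<t_i/4$. It suffices to show that a block with this pivot fails to be quiet with probability at least $\rho/4$.

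Define two words $y^0,y^1$. Set $y^v_i=v$. For $j\ne i$, let $y^v_j$ be a value $v'$ maximizing $|x_{ij}(v,v')|$. If these variables do not occur, set $y^v_j=0$. The two words depend on $i$, but not on the block.

Let $B=(i,l,\tau,\tau')$ be quiet. Applying (4.7) to $x_{ii}(1,1)$ gives

$$s_i^+\ne s_i^-,\qquad t_B>3t_i/4.$$

Rename the two assignments $s^0,s^1$, so that $s^v_i=v$. For $j\in V_B$, (4.7) now gives

$$|x_{ij}(v,s^v_j)|>t_i/2,\qquad |x_{ij}(v,1-s^v_j)|<t_i/4.$$

Thus $s^v$ is the restriction of $y^v$ to $V_B$. By Lemma 4.1, for every quiet block,

$$y^0\text{ and }y^1\text{ both satisfy }\tau,\tau',\qquad\text{and}\qquad y^0_{o_l}=y^1_{o_l}. \tag{4.9}$$

If $i$ is not correct in one of the two words, that word violates $\tau$ with probability at least $\rho$, and we are done.

Otherwise, $D(y^0)$ and $D(y^1)$ belong to $S$. They are distinct, because their encodings differ at $i$. Since $C$ is unambiguous, their second components are distinct codewords. These differ for at least a quarter of the indices $l$.

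Fix such an $l$. If $y^0_{o_l}\ne y^1_{o_l}$, then (4.9) always fails. If the two values agree, then $o_l$ is not correct in one of the words, and that word violates $\tau'$ with probability at least $\rho$. Hence (4.9) fails with probability at least $\rho/4$. □

**Lemma 4.3.** *If $C$ is unambiguous, then $\|x\|\le c_2\|\theta(Mx,Nx)\|$ for all $x\in\mathbb R^n$, with an absolute constant $c_2$.*

*Proof.* First let $x$ be uniform. If $t_B>0$, then $s^+$ and $s^-$ differ at some $j\in V_B$, and (4.7) gives $t_B\le t_j+\Gamma e_B$. Therefore, for every block,

$$\|x^B\|_\infty\le\max_{j\in V_B}t_j+2\Gamma e_B.$$

Using $\pi\Pi\le2\pi$ and (4.8), we obtain

$$\mathbb E\max_{j\in V_B}t_j^2\le2k\sum_j(\pi\Pi)_jt_j^2\le4k\sum_j\pi_jt_j^2\le\frac{256k\Gamma^2}{\rho}\,\mathbb Ee_B^2.$$

A block has boundedly many variables, so $\mathbb E\|x^B\|^2\le c_3\mathbb Ee_B^2$ for an absolute constant $c_3$. By (4.6),

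$$\|x\|^2=\sum_Bn_B\|x^B\|^2\le2c_3\sum_Bn_Be_B^2\le2c_3\|\theta(Mx,Nx)\|^2. \tag{4.10}$$

For general $x$, let $\bar x$ be the uniform vector obtained by averaging the copies of each name. The linking rows and Lemma 2.3(iv) give

$$\|x-\bar x\|\le\sqrt{c_0}\,\|\theta(Mx,Nx)\|.$$

Moreover,

$$\|\theta(M\bar x,N\bar x)\|\le\|\theta(Mx,Nx)\|+c_1\|x-\bar x\|.$$

Apply (4.10) to $\bar x$ and use the triangle inequality. □

**Lemma 4.4.** *If no $a$ satisfies $C(a,b)=1$, then $\|R(x)\|\ge\|R(0)\|/c_4$ for all $x$, with an absolute constant $c_4$.*

*Proof.* First let $x$ be uniform, and define a word by $y_j=[x_{jj}(1,1)>1/2]$. Let $r_B$ be the largest modulus of a component of $R(x)$ among the rows of $B$.

By (4.2), all but at most one of the numbers $x_B(s)$ lie in $[-r_B,r_B]$. By (4.5), their sum is within $2r_B$ of 1. Together with (4.4), this gives an assignment $s$ with

$$\|x^B-\chi^s\|_\infty\le\Gamma r_B.$$

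Suppose that $\Gamma r_B<1/4$. Then $s$ is the restriction of $y$, and $x_B(s)>3/4$. The rows (4.3) and (4.5) imply that

$$y\text{ satisfies }\tau'\qquad\text{and}\qquad y_{o_l}=\mathrm{Enc}(b)_l. \tag{4.11}$$

If $D(y)=*$, then (4.11) fails with probability at least $\rho$. Otherwise, $D(y)=(a',\mathrm{Enc}(b'))$ with $b'\ne b$. For at least a quarter of the indices $l$, either $y_{o_l}\ne\mathrm{Enc}(b)_l$ or $o_l$ is not correct in $y$. So (4.11) fails with probability at least $\rho/4$ in every case.

Each replica contributes exactly 1 to $\|R(0)\|^2$. Hence $\|R(0)\|^2=\sum_Bn_B\le2/\omega$, and

$$\|R(x)\|^2\ge\frac1\omega\,\mathbb Er_B^2\ge\frac{\rho}{64\Gamma^2\omega}\ge\frac{\rho}{128\Gamma^2}\|R(0)\|^2.$$

For general $x$, the linking rows give $\|x-\bar x\|\le\sqrt{c_0}\|R(x)\|$. Consequently $\|R(\bar x)\|\le(1+c_1\sqrt{c_0})\|R(x)\|$, and the uniform case applies. □

We can now state the main result.

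**Theorem 4.5.** *There is an absolute integer constant $c_*$ with the following property. Given an unambiguous circuit $C$ and an input $b$, Algorithm 4.1 constructs in deterministic polynomial time a GLCP over $\mathbb R^m_+$ such that:*

*(i) $M,N\in\{0,\pm1\}^{m\times n}$ depend only on $C$ and have at most $c_*$ nonzeros in each row and column, and $p=q\in\{0,-1\}^m\setminus\{0\}$.*

*(ii) The pair $(M,N)$ satisfies Assumption 2.1 with $c=c_*$.*

*(iii) If $C(a,b)=1$, the GLCP has a unique solution. It is a 0-1 vector containing the bits of $a$ in known coordinates.*

*(iv) If there is no such $a$, then $\|R(x)\|\ge\|R(0)\|/c_*$ for every $x$.*

*Proof.* The running time and (i) follow from Remarks 4.1 and 4.2. Part (ii) follows from Lemma 2.1, Lemma 4.3 and Remark 4.2. Part (iv) is Lemma 4.4.

For (iii), put $y=E(a,\mathrm{Enc}(b))$. In every replica of $B$, use $\chi^s$, where $s$ is the restriction of $y$ to $V_B$. Copies of the same name receive the same value, and (4.2)–(4.5) hold. This solution is unique by (ii). Since $x_{jj}(1,1)=y_j$, the designated positions reveal $a$. □

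## 5. Computational Consequences

Let $\mathcal W$ be the class of GLCPs over the orthant that have the entries and sparsity in Theorem 4.5(i) and satisfy Assumption 2.1 with $c=c_*$.

**Theorem 5.1.** *Fix $\varepsilon>0$, and consider the problems in $\mathcal W$ with $m\le n+n^\varepsilon$. Unless NP = RP, no bounded-error randomized polynomial-time algorithm performs any of the following tasks.*

*(i) Distinguish solvable problems from those with $\inf_x\|R(x)\|\ge\|R(0)\|/c_*$.*

*(ii) For every solvable problem, find $x$ with $\|R(x)\|<\|R(0)\|/c_*$.*

*(iii) For every problem with a solution $x^*$, find $x$ with $\|x-x^*\|<\|x^*\|/c_*^3$.*

*Proof.* Take a circuit with at most one satisfying input. Add an unused input bit $b$ and apply Theorem 4.5. Append $m^{\lceil1/\varepsilon\rceil}$ new variables, each with a row in which both $F$ and $G$ equal that variable. This preserves all conclusions of the theorem and gives the required shape. Part (i) now follows from Lemma 2.3(v).

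An algorithm for (ii) solves (i): run it within its time bound and check the residual of its output. Finally, a point as in (iii) satisfies

$$\|R(x)\|\le c_*\|x-x^*\|<c_*^{-2}\|x^*\|\le c_*^{-1}\|R(0)\|,$$

so an algorithm for (iii) solves (ii). □

**Remark 5.1.** Consider any method that starts at $x^0=0$ and computes $x^j$ in time polynomial in $j$ and the input size. Unless NP = RP, there is no polynomial $g$, with $g(m)\ge1$, for which

$$\|x^j-x^*\|\le g(m)\big(1-1/g(m)\big)^j\|x^0-x^*\|$$

holds on all solvable problems in $\mathcal W$. A sublinear estimate $g(m)j^{-\delta}\|x^0-x^*\|$, with fixed $\delta>0$, is excluded as well. Either estimate would achieve Theorem 5.1(iii) after polynomially many steps.

Next we fix the matrices. A *well-conditioned family* is a sequence of rational pairs $(M_\ell,N_\ell)$, computable in time polynomial in $\ell$, each satisfying Assumption 2.1 with $c=c_*$. Its *solvability problem* has as input $\ell$, written in unary, and rational vectors $p,q$.

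**Theorem 5.2.** *The solvability problem of every well-conditioned family belongs to UP. Conversely, every language in UP has a deterministic polynomial-time many-one reduction to such a problem, with $\ell$ equal to the input length. Consequently, all these problems belong to P if and only if P = UP.*

*Proof.* A solution is the only point of a rational polyhedron, obtained from $F,G\ge0$ by setting one of $F_i,G_i$ equal to zero for each $i$. It therefore has polynomial encoding length. Written in lowest terms, it is a unique witness that can be checked in polynomial time.

Conversely, a language in UP has polynomial-time constructible unambiguous circuits $C_\ell(a,b)$ for inputs $b$ of length $\ell$. Apply Theorem 4.5 to these circuits. □

Thus, unless $\mathrm{UP}\subseteq\mathrm{P/poly}$, some well-conditioned family stays hard even after unlimited preprocessing of its matrices into a preconditioner, or other data, of polynomial size.

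**Example 5.1.** Let $C_\ell(a,b)$ check that $a$ is the nondecreasing list of prime factors of the integer $b$, where $2\le b<2^\ell$, in a fixed padded format. This circuit is unambiguous and can be constructed in polynomial time by [1]. Theorem 4.5 gives one sparse pair $(M_\ell,N_\ell)$ for which factoring each such integer reduces to a solvable GLCP satisfying (2.1). No randomized reduction is involved.

**Example 5.2.** Since $p=q$ in our construction,

$$2R(x)=(M+N)x-|(M-N)x|+2p.$$

Hence the absolute value equation $A_1x-|A_2x|=f$, with non-square matrices, is NP-hard under randomized reductions even when its left side is globally bi-Lipschitz with absolute constants.

**Remark 5.2.** The constant $c_*$ obtained here is large, and we have not optimized it. By Theorem 2.2, it cannot be replaced by $2^{1/4}$ unless NP = RP. We do not determine the least constant for which hardness holds, or the complexity under Assumption 2.1 when $m-n$ is a positive constant.
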